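# Compressed Gossip over Time-Varying Networks: A Barrier for Linear-Span Methods and a Restart Scheme That Crosses It

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed graph, decentralized methods that compress the difference between an iterate and a stored reference converge linearly with any unbiased compressor. We determine what happens when the graph changes in every round. Let $m$ be the number of nodes, $\delta$ the compression factor and $\kappa_g$ the inverse spectral gap. We first show that linear-span methods, which include the standard compressed methods, need $\Omega(\delta\kappa_g m\log(1+\frac1{m\epsilon}))$ rounds even to compute an average. Hence none of them has a linear rate independent of $m$. For $\delta\ge1$, their optimal size-independent complexity is $\Theta(\delta\kappa_g/\epsilon)$. We then give a restart-based method outside this class, in which the nodes agree on a rounded reference at each restart. It needs $\tilde{\mathcal O}((1+\delta)\kappa_g\log\frac1\epsilon)$ rounds with any unbiased compressor, and the factor $(1+\delta)\kappa_g$ is necessary. The method extends to composite saddle point problems.

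## 1 Introduction

We study the most basic decentralized problem, in which $m\ge2$ nodes must solve

$$\min_{z\in\mathbb R^d}\ \frac1m\sum_{i=1}^m\frac12\|z-c^i\|^2. \tag{AVG}$$

Only node $i$ knows $c^i$, and $\|c^i\|\le1$. The solution is the mean $\bar c$. If node $i$ outputs $z^i$, the error is $\mathrm{Err}=\frac1m\sum_iE\|z^i-\bar c\|^2$.

The network is a sequence of undirected graphs $\mathcal G_0,\mathcal G_1,\dots$ on $[m]$, with weight matrices $W_t$. In round $t$, node $i$ chooses a vector $v^i_t$ and broadcasts its compressed version $q^i_t=Q(v^i_t)$. It then receives the message, identity and weight of each of its neighbors $j\in\mathcal N_t(i)$. The nodes may use a shared random string.

Without compression, $\mathcal O(\kappa_g\log\frac1\epsilon)$ rounds give $\mathrm{Err}\le\epsilon$ on a changing graph. On a fixed graph, $\mathcal O((1+\delta)\kappa_g\log\frac1\epsilon)$ rounds suffice with any unbiased compressor [4]. The linear rates for general compressors in [1, 3–7] all require a fixed graph. To our knowledge, it has been open whether such a rate survives when compression and time variation occur together.

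**Our Contributions:** We answer this question using the combination of difference compression and restarts that Sharma, Narayanan and Balamurugan [1] developed for saddle point problems on a fixed graph. The answer depends on the class of methods.

1. **For linear-span methods the answer is no.** We prove a lower bound of $\Omega(\delta\kappa_gm\log(1+\frac1{m\epsilon}))$ rounds on random matchings, and the same bound on sequences of connected expanders. For $\delta\ge1$, we match it on random matchings in both the $1/\epsilon$ regime and the $m\log\frac1\epsilon$ regime. A bound polynomial in $m$ persists if nodes see their neighbors before sending.
2. **For unrestricted methods the answer is yes.** We freeze the reference between restarts and make it identical at all nodes. This gives $\tilde{\mathcal O}((1+\delta)\kappa_g\log\frac1\epsilon)$ rounds, with no uncompressed message and no per-neighbor memory.

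The two classes are therefore exponentially separated in the same communication model.

**Notations:** We stack local vectors $x^i$ as the rows of a matrix $x$. The operator $Q$ acts row by row, and matrix norms are Frobenius norms. We write $J=\frac1m\mathbf 1\mathbf 1^\top$ and $A_t=I-W_t$. The standard basis vectors are $e_a$, and $\odot$ is the entrywise product. The map $\mathrm{clip}_b$ truncates every entry to $[-b,b]$. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in the problem parameters, the inverse failure probability and $\log\frac1\epsilon$.

**Paper Organization:** Section 2 explains the obstacle, and Section 3 states the assumptions. Sections 4 and 5 treat the two classes of methods. Section 6 compares with earlier work. The appendices contain all proofs.

## 2 Difference Compression on a Changing Graph

With the gradient and the multiplier removed, the communication step of [1], which builds on [2, 4, 5], reads

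$$\hat x=H+Q(x-H),\qquad x_{\rm new}=x-\gamma A_t\hat x,\qquad H_{\rm new}=H+\alpha(\hat x-H). \tag{1}$$

The compression error is proportional to $x-H$, so it vanishes when the reference $H$ tracks $x$. The error is also multiplied by $A_t$, so it never changes the network mean.

To execute (1), node $i$ needs row $i$ of $A_tH$. On a fixed graph it accumulates this row from past messages. A newly met neighbor has missed those messages. We use three ways around this obstacle:

- **Zero reference.** The step is always available, but the error does not vanish.
- **One reference per link.** The error vanishes, but a reference improves only when its link reappears.
- **One common reference.** If all rows of $H$ are equal, then $A_tH=0$ for every $t$, and (1) becomes $x_{\rm new}=x-\gamma A_tQ(x-H)$.

Section 4 shows that linear-span methods can do essentially no better than the first two options. Section 5 implements the third. The restart method of [1] reinitializes its references with an uncompressed exchange at each restart. We replace that exchange with a compressed agreement protocol.

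## 3 Assumptions

**Assumption 3.1.** For every $u\in\mathbb R^d$, $E[Q(u)]=u$ and $E\|Q(u)-u\|^2\le\delta\|u\|^2$. Each call to $Q$ uses fresh, independent randomness.

**Assumption 3.2.** Each $W_t$ is symmetric, nonnegative and row stochastic, and its off-diagonal entries vanish outside $\mathcal G_t$. The network sequence is independent of the randomness of $Q$ and of the nodes. For some $\kappa_g\ge1$ and all $t$,

$$E[A_t\mid(\mathcal G_s,W_s)_{s<t}]\succeq\kappa_g^{-1}(I-J).$$

Assumption 3.1 describes the compressor class of [1, 4, 6], with independent calls. Assumption 3.2 is an expected connectivity condition in the spirit of [10]. It covers every deterministic sequence with spectral gaps at least $1/\kappa_g$, as well as the following example.

**Example 3.3 (random matchings).** Let $m\ge4$ be even and $\kappa_g\ge2$. In the network $\mathsf M(m,\kappa_g)$ the rounds are independent. With probability $2/\kappa_g$, the graph is a uniform perfect matching with weights $1/2$, and otherwise it is empty. Then $E[A_t]=\frac m{(m-1)\kappa_g}(I-J)$.

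## 4 Linear-Span Setting

We use the span condition that is customary in lower bounds for distributed optimization [11, 12].

> **Linear-span method.**
> **(1)** Node $i$ starts with the subspace $\mathcal S^i_0=\mathrm{span}\{c^i\}$.
> **(2)** In round $t$ it chooses $v^i_t\in\mathcal S^i_t$. The subspace $\mathcal S^i_{t+1}$ is spanned by $\mathcal S^i_t$, $q^i_t$ and the received messages.
> **(3)** After $T$ rounds it outputs some $z^i\in\mathcal S^i_T$.
>
> These choices may be randomized and may depend on the entire past of all nodes.

The class allows momentum, error feedback, multipliers, gradient tracking, adaptive step sizes and unlimited memory. Gradient and proximal steps for the local functions of (AVG) stay in the span. The lower bounds therefore apply to minimization with condition number one. After adding $-\frac12\|y\|^2$ to the objective, they also apply to saddle point problems.

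**Theorem 4.1.** Let $m$ be even, $\delta>0$ and $d\ge(mT+2)^2$. Suppose the network satisfies Assumption 3.2 and the following conditions:

- all $\mathcal G_t$ are subgraphs of one fixed graph of maximum degree $n$;
- each $\mathcal G_t$ has maximum degree at most $\Delta$, where $1\le\Delta\le n$;
- given the past, each link is present with probability at most $p$.

Then there are inputs and a compressor satisfying Assumption 3.1 for which every $T$-round linear-span method has

$$\mathrm{Err}\ \ge\ \frac18\Big[1+\frac n\Delta\big(e^{p\Delta T/\delta}-1\big)\Big]^{-1}. \tag{2}$$

In particular, $\mathrm{Err}\le\epsilon\le\frac1{16}$ requires $T\ge\frac\delta{p\Delta}\log\big(1+\frac\Delta{16n\epsilon}\big)$.

For example, let each $\mathcal G_t$ be an independent random relabeling of a fixed cubic expander. Every graph is connected and $\kappa_g=\mathcal O(1)$. Here $n=m-1$, $\Delta=3$ and $p=3/(m-1)$, so $\Omega(\delta m\log(1+\frac1{m\epsilon}))$ rounds are needed. If any one of these graphs is held fixed, $\mathcal O((1+\delta)\log\frac1\epsilon)$ rounds suffice.

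Remarks C.1 and C.2 extend the theorem to the usual random sparsifier and to several messages per round. The first two options of Section 2 give matching upper bounds.

**Algorithm 1: Restarted gossip with zero reference**

1. Set $x^i=c^i$.
2. For $k=0,\dots,\lceil\log_2\frac1\epsilon\rceil-1$:
   - set $\gamma_k=1/(2+16\delta2^k)$;
   - run $x\leftarrow x-\gamma_kA_tQ(x)$ for $\lceil2\kappa_g/\gamma_k\rceil$ rounds.
3. Return $x^i$.

**Theorem 4.2.** Let Assumption 3.1 hold and $0<\epsilon\le\frac12$.

(a) Under Assumption 3.2, Algorithm 1 reaches $\mathrm{Err}\le\epsilon$ in $\mathcal O(\kappa_g\log\frac1\epsilon+\delta\kappa_g/\epsilon)$ rounds.

(b) On $\mathsf M(m,\kappa_g)$, a linear-span method that applies (1) with per-link references reaches $\mathrm{Err}\le\epsilon$ in $\mathcal O((1+\delta)\kappa_gm\log\frac1\epsilon)$ rounds.

**Corollary 4.3.** Let $\delta\ge1$, $\kappa_g\ge2$ and $\epsilon\le\frac1{16}$. In the worst case over the dimension, the inputs and the compressor, the optimal number of rounds for linear-span methods on $\mathsf M(m,\kappa_g)$ is

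$$\Theta\Big(\frac{\delta\kappa_g}\epsilon\Big)\ \text{ if }\epsilon\ge\frac1m,\qquad\quad\Theta\Big(\delta\kappa_gm\log\frac1\epsilon\Big)\ \text{ if }\epsilon\le\frac1{(16m)^2}.$$

Between these ranges, the bounds differ by a factor $\mathcal O(\log m)$. In the worst case over all $m$ and all networks satisfying Assumption 3.2, the optimal number is $\Theta(\delta\kappa_g/\epsilon)$.

Tailoring each message to its receiver does not restore a size-independent linear rate.

**Theorem 4.4.** Let $\delta>0$ and $d\ge(mT+2)^2$. On $\mathsf M(m,2)$, allow $v^i_t\in\mathcal S^i_t$ to depend also on the current matching. For the inputs and compressor of Theorem 4.1,

$$\mathrm{Err}\ \ge\ \frac1{60(1+T/\delta)}\exp\Big(-\frac{2T^2}{\delta(m-1)}\Big).$$

Hence $\Omega(\min\{\delta/\epsilon,\sqrt{\delta m}\})$ rounds are needed for every $\epsilon$ below an absolute constant.

Appendices B and C prove the results of this section.

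## 5 Unrestricted Setting

Algorithm 1 gains a constant factor of accuracy cheaply. A common reference lets us repeat this gain at every scale. The references must be exactly equal, because a mismatch is invisible in the messages $Q(x-H)$. We obtain equality by rounding with a common coin.

Rounding needs entrywise tail bounds, which Assumption 3.1 does not provide. The following wrapper supplies them using one call to $Q$.

> **Masked transmission of $y\in\mathbb R^d$.**
> **(1)** The sender privately draws $s\in\{\pm1\}^d$ with $E[s]=\mathrm{clip}_1(y)$.
> **(2)** The shared string supplies an independent uniform $\sigma\in\{\pm1\}^d$ and a uniform cyclic shift $P$ of the coordinates. Both are fresh for this sender and round.
> **(3)** The sender broadcasts $q=Q(P(\sigma\odot s))$.
> **(4)** The sender and its neighbors compute $\hat y=\mathrm{clip}_{1+\delta}(\sigma\odot P^{-1}q)$.

For an integer $\Lambda\ge1$, set

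$$\gamma=\frac1{40000(1+\delta)\Lambda},\qquad t_0=\Big\lceil\frac{2\kappa_g\Lambda}\gamma\Big\rceil.$$

The procedure $\mathrm{MIX}(y)$ runs $y\leftarrow y-\gamma A_t\hat y$ for $t_0$ rounds with masked transmissions and returns the result.

**Algorithm 2: Restarted gossip with a rounded reference**

1. Set $x^i=c^i$, $H^i=0$ and $R=1$.
2. Repeat the following *stage* $K$ times:
   - set $r=(x-H)/(2R)$;
   - set $x\leftarrow H+2R\,\mathrm{MIX}(r)$;
   - repeat $2\Lambda$ times: compute $y=\mathrm{MIX}(r)$, draw a fresh shared uniform $\theta\in\{\frac14,\frac34\}$, and set $r\leftarrow\frac18\lfloor8y+\theta\rfloor$ entrywise;
   - set $H\leftarrow H+2Rr$ and then $R\leftarrow R/2$.
3. Return the projection of $H^i$ onto the unit ball.

**Theorem 5.1.** Let Assumptions 3.1 and 3.2 hold, and let $\epsilon,\beta\in(0,\frac12]$. Take $K=\lceil\frac12\log_2\frac d\epsilon\rceil$, and let $\Lambda$ be the least positive integer with $10K\Lambda mdt_0e^{-\Lambda}\le\beta$. With probability at least $1-\beta$, all nodes of Algorithm 2 return the same vector $z$, and $\|z-\bar c\|^2\le\epsilon$. The number of rounds is

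$$\mathcal O\Big((1+\delta)\kappa_g\Lambda^3\log\frac d\epsilon\Big),\qquad\text{where }\Lambda=\mathcal O\Big(\log\frac{md(1+\delta)\kappa_gK}\beta\Big).$$

Conversely, for some compressor satisfying Assumption 3.1, every method with this guarantee for $\epsilon<\frac14$ and $\beta\le\frac14$ needs at least $(1+\delta)\kappa_g/4$ rounds on $\mathsf M(m,\kappa_g)$.

Taking $\beta=\epsilon$ gives $\mathrm{Err}\le5\epsilon$, so the result is directly comparable with Section 4. Consider the instance of Theorem 4.1 with $\epsilon=1/m$, constant $\delta$ and $\kappa_g$, and dimension polynomial in $m$. Algorithm 2 uses $\mathcal O(\log^4m)$ rounds, whereas every linear-span method needs $\Omega(m)$.

Since all nodes obtain the same vector, they can also run an optimization method in lockstep. Consider

$$\min_{z_1}\max_{z_2}\ \frac1m\sum_if_i(z_1,z_2)+g_1(z_1)-g_2(z_2),$$

where $g_1$ and $g_2$ are proper, closed, convex and known to all nodes. Suppose each $F_i=(\nabla_1f_i,-\nabla_2f_i)$ is $L$-Lipschitz on $\mathbb R^d$, and their mean $F$ is $\mu$-strongly monotone. Write $\kappa_f=L/\mu$, and let $z^\star$ be the saddle point.

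**Corollary 5.2.** Let Assumptions 3.1 and 3.2 hold. Suppose the nodes know $z_0$ and $\rho_0$ with $\|z_0-z^\star\|\le\rho_0$ and $\|F_i(z_0)\|\le L\rho_0$ for all $i$. For $\epsilon\le\rho_0^2/2$, with probability at least $1-\beta$ they can compute a common $z$ with $\|z-z^\star\|^2\le\epsilon$. This takes $\mathcal O(\kappa_f\log\frac{\rho_0^2}\epsilon)$ gradient evaluations per node and $\tilde{\mathcal O}((1+\delta)\kappa_f\kappa_g\log\frac{\rho_0^2}\epsilon)$ rounds.

For constant $\delta$, this equals the uncompressed time-varying complexity of [9] up to logarithmic factors. Appendix D contains the proofs.

## 6 Related Work

| Result | Graph | Compressor | Linear-span | Rounds for (AVG) |
|---|---|---|---|---|
| Plain gossip | varying | none | yes | $\mathcal O(\kappa_g\log\frac1\epsilon)$ |
| CHOCO-Gossip [3] | fixed | any | yes | $\mathcal O((1+\delta)\kappa_g^2\log\frac1\epsilon)$ |
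| LEAD [4] | fixed | any | yes | $\mathcal O((1+\delta)\kappa_g\log\frac1\epsilon)$ |
| **Theorem 4.1** | varying | worst case | yes | $\Omega(\delta\kappa_gm\log(1+\frac1{m\epsilon}))$ |
| **Theorem 4.2(a)** | varying | any | yes | $\mathcal O(\kappa_g\log\frac1\epsilon+\delta\kappa_g/\epsilon)$ |
| **Theorem 5.1** | varying | any | no | $\tilde{\mathcal O}((1+\delta)\kappa_g\log\frac1\epsilon)$ |

*Table 1: "Any" means any compressor satisfying Assumption 3.1. The last bound holds with high probability.*

**Compression or time variation alone.** Difference compression appears in [2] with a server and in [1, 3–7] on fixed graphs. Fast uncompressed methods for changing graphs are given in [8, 9]. The lower bounds of [12] for unbiased compression concern a server, and they are compatible with linear convergence.

**Both together.** Kar and Moura [13] combine dithered quantization with decreasing steps under link failures, and Algorithm 1 is a restarted method of that kind. Li and Xie [14] use encoders attached to individual links, as does Theorem 4.2(b). Chen, Hashemi and Vikalo [15] obtain linear convergence for sparsification. They exploit the fact that the surviving coordinates are exact, which places their method outside the span class.

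The closest predecessors of Algorithm 2 are Moniqua [16] and the lattice quantizer of [17], which [18] uses for random pairwise gossip. These works avoid stored references by decoding modulo a lattice. They need quantizers accurate enough for a single message to be decoded. Theorem 5.1 accepts any given compressor with arbitrarily large $\delta$, and Theorem 4.1 shows that some step outside the span is necessary.

**Linear feedback coding.** The nearest analogue of Theorem 4.1 that we know is due to Wu, Minero and Wigger [19]. They show that the common-message rate of linear feedback codes on a Gaussian broadcast channel vanishes as the number of receivers grows. In both problems, different receivers accumulate different errors. Their model has one sender, fixed links and a power constraint. The common coin in Algorithm 2 follows Rabin's agreement protocol [20].

## 7 Conclusion

For linear-span methods, the linear rates known under general unbiased compression do not extend to changing graphs without a polynomial loss in the network size. A common rounded reference, renewed at each restart, removes this loss. It remains to reduce the factor $\Lambda^3$, to dispense with the shared string, and to handle graphs chosen in response to the messages.

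## References

[1] C. Sharma, V. Narayanan, P. Balamurugan. Stochastic gradient methods with compressed communication for decentralized saddle point problems. arXiv:2205.14452, 2022.

[2] K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.

[3] A. Koloskova, S. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. ICML, 2019.

[4] X. Liu, Y. Li, R. Wang, J. Tang, M. Yan. Linear convergent decentralized optimization with compression. ICLR, 2021.

[5] Y. Li, X. Liu, J. Tang, M. Yan, K. Yuan. Decentralized composite optimization with compression. arXiv:2108.04448, 2021.

[6] D. Kovalev, A. Koloskova, M. Jaggi, P. Richtárik, S. Stich. A linearly convergent algorithm for decentralized optimization: Sending less bits for free! AISTATS, 2021.

[7] Y. Liao, Z. Li, K. Huang, S. Pu. A compressed gradient tracking method for decentralized optimization with linear convergence. arXiv:2205.12623, 2022.

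[8] D. Kovalev, E. Shulgin, P. Richtárik, A. Rogozin, A. Gasnikov. ADOM: Accelerated decentralized optimization method for time-varying networks. ICML, 2021.

[9] D. Kovalev, A. Beznosikov, A. Sadiev, M. Persiianov, P. Richtárik, A. Gasnikov. Optimal algorithms for decentralized stochastic variational inequalities. NeurIPS, 2022.

[10] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

[11] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[12] Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? NeurIPS, 2023.

[13] S. Kar, J. Moura. Distributed consensus algorithms in sensor networks: Quantized data and random link failures. IEEE Trans. Signal Processing, 2010.

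[14] T. Li, L. Xie. Distributed consensus over digital networks with limited bandwidth and time-varying topologies. Automatica, 2011.

[15] Y. Chen, A. Hashemi, H. Vikalo. Communication-efficient variance-reduced decentralized stochastic optimization over time-varying directed graphs. IEEE Trans. Automatic Control, 2022.

[16] Y. Lu, C. De Sa. Moniqua: Modulo quantized communication in decentralized SGD. ICML, 2020.

[17] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, D. Alistarh. New bounds for distributed mean estimation and variance reduction. ICLR, 2021.

[18] G. Nadiradze, A. Sabour, P. Davies, S. Li, D. Alistarh. Asynchronous decentralized SGD with quantized and local updates. NeurIPS, 2021.

[19] Y. Wu, P. Minero, M. Wigger. Insufficiency of linear-feedback schemes in Gaussian broadcast channels with common message. IEEE Trans. Information Theory, 2014.

[20] M. Rabin. Randomized Byzantine generals. FOCS, 1983.

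[21] D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.

[22] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bulletin of the AMS, 2006.

[23] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control and Optimization, 2000.

## A Basic Results and Inequalities

We use two published facts.

**Freedman's inequality [21].** Let $X_k$ be martingale differences with $|X_k|\le b$, whose conditional variances sum to at most $V$. Then

$$\Pr\Big(\Big|\sum_kX_k\Big|\ge a\Big)\le2\exp\Big(-\frac{a^2}{2V+2ab/3}\Big).$$

**Cubic expanders [22].** There is an absolute constant $\lambda_0\in(0,1]$ such that, for every even $m\ge4$, some 3-regular graph on $[m]$ has Laplacian spectral gap at least $\lambda_0$.

The next lemma shows that noise entering through $A_t$ is controlled by the damping that $A_t$ provides, whatever the graph sequence.

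**Lemma A.1.** Let $0<g_s\le\frac12$, $B_s=I-g_sA_s$ and $\Pi_{t,s}=B_{t-1}\cdots B_s$, with $\Pi_{t,t}=I$.

(a) Each $\Pi_{t,s}$ is nonnegative and doubly stochastic.

(b) For every $i$, $\ \sum_{s<t}g_s\sum_j(\Pi_{t,s+1}A_s)_{ij}^2\le2$.

(c) Suppose $g_s=\dots=g_{t-1}=g$, and $y$ is determined before round $s$ with $\mathbf 1^\top y=0$. Then $E\|\Pi_{t,s}y\|^2\le e^{-g(t-s)/\kappa_g}E\|y\|^2$.

*Proof.* Part (a) follows from $B_s=(1-g_s)I+g_sW_s$. Since $0\preceq A_s\preceq2I$,

$$I-B_s^2=2g_sA_s-g_s^2A_s^2\ \succeq\ g_sA_s\ \succeq\ \tfrac{g_s}2A_s^2.$$

Hence

$$\tfrac{g_s}2\,\Pi_{t,s+1}A_s^2\Pi_{t,s+1}^\top\preceq\Pi_{t,s+1}\Pi_{t,s+1}^\top-\Pi_{t,s}\Pi_{t,s}^\top.$$

The right sides telescope to at most $I$, and the $(i,i)$ entry gives (b). For (c), use $\|B_sy\|^2\le\|y\|^2-g\langle y,A_sy\rangle$, apply Assumption 3.2 and iterate. ∎

## B A Recursion for Lower Bounds

Give $e_1$ to half of the nodes and $e_2$ to the others. Let

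$$Q(v)=v+\varsigma\sqrt\delta\,\|v\|\,e_a,$$

where $\varsigma$ is a uniform sign and $a$ is an independent uniform index in $[d]$. This operator satisfies Assumption 3.1.

The $mT$ sampled indices are distinct and avoid $\{1,2\}$ with probability at least $1-\binom{mT+2}2/d\ge\frac12$. Fix any outcome of the compressor's randomness in this event, and fix the randomness of the method. Only the network remains random, and its law is unchanged. For every realization of the network, the errors $\xi^i_t=q^i_t-v^i_t$ satisfy the following property.

**(O)** They are orthogonal to each other and to the inputs, and $\|\xi^i_t\|^2=\delta\|v^i_t\|^2$.

We build for each node a vector orthogonal to everything it holds. Let $w^j_0$ be whichever of $e_1,e_2$ differs from $c^j$, and define

$$w^j_{t+1}=w^j_t-\sum_{i\in\mathcal N_t(j)}\frac{\langle w^j_t,v^i_t\rangle}{\|\xi^i_t\|^2}\,\xi^i_t.$$

Terms with $v^i_t=0$ are omitted throughout. Write $u^j_t=w^j_t-w^j_0$ and $D^j_t=\|u^j_t\|^2$.

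**Lemma B.1.** For all $j$ and $t$, the following hold.

(a) Every $z\in\mathcal S^j_t$ satisfies $\|z-\bar c\|^2\ge\dfrac1{4(1+D^j_t)}$.

(b) $D^j_{t+1}-D^j_t=\displaystyle\sum_{i\in\mathcal N_t(j)}\frac{\langle w^j_t,v^i_t\rangle^2}{\delta\|v^i_t\|^2}$.

(c) For every vector $v$ and every set $\mathcal I$ of at most $n$ nodes, $\displaystyle\sum_{j\in\mathcal I}\frac{\langle w^j_t,v\rangle^2}{n+\Delta D^j_t}\le\|v\|^2$.

*Proof.* All subspaces $\mathcal S^i_t$ and vectors $w^j_t$ lie in the span of the inputs and the errors of earlier rounds. By (O), they are orthogonal to the errors of round $t$. Pythagoras' theorem now gives (b).

We show by induction that $w^j_t\perp\mathcal S^j_t$. This holds at $t=0$, and the update preserves orthogonality to $\mathcal S^j_t$. For a neighbor $i$,

$$\langle w^j_{t+1},v^i_t+\xi^i_t\rangle=\langle w^j_t,v^i_t\rangle-\langle w^j_t,v^i_t\rangle=0.$$

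For the node's own message, $v^j_t\in\mathcal S^j_t$, and $w^j_{t+1}$ has no component along $\xi^j_t$. This completes the induction.

Thus $|\langle w^j_t,z-\bar c\rangle|=\langle w^j_0,\bar c\rangle=\frac12$ for $z\in\mathcal S^j_t$. Since $\|w^j_t\|^2=1+D^j_t$, the Cauchy–Schwarz inequality gives (a).

Each error occurs in at most $\Delta$ of the vectors $u^j_t$. Applying Cauchy–Schwarz along each error direction, and to the initial vectors, gives

$$\Big\|\sum_{j\in\mathcal I}a_jw^j_t\Big\|^2=\Big\|\sum_{j\in\mathcal I}a_jw^j_0\Big\|^2+\Big\|\sum_{j\in\mathcal I}a_ju^j_t\Big\|^2\le\sum_{j\in\mathcal I}a_j^2(n+\Delta D^j_t)$$

for all scalars $a_j$. Let $S$ be the sum in (c), and take $a_j=\langle w^j_t,v\rangle/(n+\Delta D^j_t)$. Then $S=\langle\sum_ja_jw^j_t,v\rangle\le\sqrt S\,\|v\|$, which proves (c). ∎

## C Proofs for the Linear-Span Setting

### C.1 Proof of Theorem 4.1

Keep the conditioning of Appendix B, and set $\phi^j_t=\log(1+\Delta D^j_t/n)$. Let $\mathcal I_i$ be the set of at most $n$ possible neighbors of node $i$. The vectors $v^i_t$ and $w^j_t$ are determined before $\mathcal G_t$ is drawn. By $\log(1+a)\le a$ and Lemma B.1(b,c),

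$$E\Big[\sum_j(\phi^j_{t+1}-\phi^j_t)\,\Big|\,\text{past}\Big]\le\frac{p\Delta}\delta\sum_i\sum_{j\in\mathcal I_i}\frac{\langle w^j_t,v^i_t\rangle^2}{\|v^i_t\|^2(n+\Delta D^j_t)}\le\frac{p\Delta m}\delta.$$

Therefore $\frac1m\sum_jE\phi^j_T\le p\Delta T/\delta$.

Let $M=n/\Delta\ge1$ and $h(\phi)=[1+M(e^\phi-1)]^{-1}$. By Lemma B.1(a), node $j$ has squared error at least $h(\phi^j_T)/4$. The function $h$ is decreasing on $[0,\infty)$. It is also convex there, because

$$h''(\phi)=Me^\phi(Me^\phi+M-1)\,h(\phi)^3\ge0.$$

Jensen's inequality bounds the conditional error below by $h(p\Delta T/\delta)/4$. The conditioning event has probability at least $\frac12$, which gives (2). The bound on $T$ follows from $\frac1{8\epsilon}-1\ge\frac1{16\epsilon}$. ∎

**Remark C.1 (random sparsification).** Let $Q$ keep each coordinate independently with probability $1/(1+\delta)$ and multiply it by $1+\delta$. For even $d$, take as inputs the normalized indicators of the two halves of $[d]$. The *type* of a coordinate consists of its half and its $mT$ sampling bits. Let $\pi$ be the law of the type of a uniformly chosen coordinate.

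Every vector in a linear-span run is a function of the type. In the inner product $\langle f,g\rangle_\pi=d\,E_\pi[fg]$, the two inputs are orthonormal. Property (O) also holds, because each error is a function of earlier bits times a fresh centered variable of variance $\delta$.

For large enough $d$, with probability at least $\frac12$ every type occurs at least half its expected number of times. In that case $\|f\|^2\ge\frac12\|f\|_\pi^2$. So (2) holds for this compressor with $\frac1{16}$ in place of $\frac18$.

**Remark C.2 (several messages per round).** Suppose a node sends $k$ messages per round, each of which may use its own earlier outputs in that round. Update $w^j$ one message at a time. Let $E_l$ be the squared norm added to $w^j$ by the first $l$ messages of sender $i$. Let $o_l$ be the unit direction of the component in $\mathcal S^i_t$ of its $l$th vector, or zero if that component vanishes. Cauchy–Schwarz gives

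$$E_l\le E_{l-1}+\frac1\delta\big(\langle w^j_t,o_l\rangle^2+E_{l-1}\big).$$

Hence $E_k$ is at most a weighted sum of the terms $\langle w^j_t,o_l\rangle^2$, with total weight $(1+1/\delta)^k-1$. The proof of (2) goes through with this quantity in place of $1/\delta$.

### C.2 Proof of Theorem 4.2(a)

Condition on the network. Let $g_s$ be the step size in round $s$, and let $\xi_s=Q(x_s)-x_s$. For $t'\le t$,

$$x_t=\Pi_{t,t'}x_{t'}-\sum_{s=t'}^{t-1}g_s\Pi_{t,s+1}A_s\xi_s. \tag{3}$$

The rows $\xi^j_s$ in this sum are uncorrelated with each other and with $x_{t'}$.

We claim that $E\|x^i_t\|^2\le2$ for all $i$ and $t$. If this holds before time $t$, then $E\|\xi^j_s\|^2\le2\delta$ for $s<t$. Equation (3) with $t'=0$ and Lemma A.1(a,b) then give $E\|x^i_t\|^2\le1+4\delta\gamma_0\le2$.

The mean of the rows is always $\bar c$. Let $\varepsilon_k$ be the error at the start of stage $k$, so that $\varepsilon_0\le1$. Apply (3) over this stage. By Lemma A.1(b), the noise contributes at most $4\delta\gamma_k$ per row. Averaging over the network and using Lemma A.1(c), we obtain

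$$\varepsilon_{k+1}\le e^{-2}\varepsilon_k+4\delta\gamma_k\le\tfrac14\varepsilon_k+\tfrac142^{-k}.$$

Thus $\varepsilon_k\le2^{-k}$. The stage lengths sum to at most $5\kappa_g\lceil\log_2\frac1\epsilon\rceil+64\delta\kappa_g/\epsilon$. ∎

### C.3 Proof of Theorem 4.2(b)

Fix a cubic graph $\mathcal H$ with Laplacian gap at least $\lambda_0$, and set

$$\alpha=\frac1{2(1+\delta)},\qquad\gamma=\frac{\lambda_0}{24(1+\delta)},\qquad b=\frac{\gamma\lambda_0}{6\alpha}=\frac{\lambda_0^2}{72}.$$

Node $i$ starts with $x^i=c^i$ and a reference $H^{ij}=0$ for each $\mathcal H$-neighbor $j$. In each round, it uses the shared string to pick one such $j$ independently and uniformly. It then broadcasts $q^i=Q(x^i-H^{ij})$.

An edge of $\mathcal H$ *fires* if it belongs to $\mathcal G_t$ and its endpoints picked each other. This has probability $p/9$, where $p=\frac2{\kappa_g(m-1)}$. Firing edges are disjoint. On a firing edge, both endpoints form $\hat x^i=H^{ij}+q^i$ and $\hat x^j=H^{ji}+q^j$. They update

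$$x^i\leftarrow x^i-\gamma(\hat x^i-\hat x^j),\qquad H^{ij}\leftarrow H^{ij}+\alpha q^i,$$

and symmetrically for $j$. All other variables are unchanged, so both endpoints always know both references.

Let a tilde denote subtraction of $\bar c$. Following [1, 5], define

$$\Phi=\sum_i\|\tilde x^i\|^2+b\sum_{(i,j)}\|\tilde H^{ij}\|^2,$$

where the second sum runs over ordered adjacent pairs of $\mathcal H$. When $\{i,j\}$ fires, the expected change of $\|\tilde x^i\|^2+\|\tilde x^j\|^2$ is at most

$$-\gamma\|x^i-x^j\|^2+2\gamma^2\delta\big(\|x^i-H^{ij}\|^2+\|x^j-H^{ji}\|^2\big).$$

The expected change of $\|\tilde H^{ij}\|^2$ is at most

$$-\alpha\|\tilde H^{ij}\|^2+\alpha\|\tilde x^i\|^2-\alpha\big(1-\alpha(1+\delta)\big)\|x^i-H^{ij}\|^2.$$

The last coefficient equals $-\alpha/2$, and $b\alpha/2\ge2\gamma^2\delta$. The terms $\|x^i-H^{ij}\|^2$ can therefore be dropped from the change of $\Phi$. Summing over edges and using $\sum_i\tilde x^i=0$, we get

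$$E[\Phi_{t+1}\mid\text{past}]-\Phi_t\le\frac p9\Big[(3b\alpha-\gamma\lambda_0)\|\tilde x\|^2-\alpha b\sum_{(i,j)}\|\tilde H^{ij}\|^2\Big]\le-\frac{p\lambda_0^2}{432(1+\delta)}\Phi_t.$$

Since $\Phi_0\le2m$ and $\mathrm{Err}\le E\Phi_T/m$, the claim follows. ∎

### C.4 Proof of Corollary 4.3

Apply Theorem 4.1 with $\Delta=1$, $n=m-1$ and $p=\frac2{\kappa_g(m-1)}$. It gives

$$T\ge\frac{\delta\kappa_g(m-1)}2\log\Big(1+\frac1{16(m-1)\epsilon}\Big).$$

For $\epsilon\ge1/m$, use $\log(1+a)\ge a/2$ on $[0,1]$ to get $T\ge\delta\kappa_g/(64\epsilon)$. For $\epsilon\le(16m)^{-2}$, the logarithm is at least $\frac12\log\frac1\epsilon$. In between, $T=\Omega(\delta\kappa_gm)$. Theorem 4.2 supplies the upper bounds. The last statement follows by taking $m\ge1/\epsilon$. ∎

### C.5 Proof of Theorem 4.4

Lemma B.1(a,b) holds for every realization, so it still applies. Each message now has one receiver, which makes $u^1_t,\dots,u^m_t$ pairwise orthogonal. Let $P^i_t$ be the orthogonal projection onto $\mathcal S^i_t$. It is determined before round $t$ and has rank at most $2t+1$. With $M=1+T/\delta$,

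$$\sum_j\frac{\|P^i_tu^j_t\|^2}{M+D^j_t}\le\operatorname{tr}P^i_t\le2t+1.$$

If $i$ is the partner of $j$, then for every choice of $v^i_t\in\mathcal S^i_t$,

$$D^j_{t+1}-D^j_t\le\frac1\delta\|P^i_tw^j_t\|^2\le\frac2\delta\big(1+\|P^i_tu^j_t\|^2\big).$$

Set $\psi_t=\frac1m\sum_j\log(1+D^j_t/M)$. Each pair is matched with probability $1/(m-1)$, so

$$E[\psi_{t+1}-\psi_t]\le\frac2{\delta M}+\frac{2(2t+1)}{\delta(m-1)},\qquad E\psi_T\le2+\frac{2T^2}{\delta(m-1)}.$$

By Lemma B.1(a), $M\ge1$ and Jensen's inequality, the conditional error is at least $e^{-E\psi_T}/(4M)$. Removing the conditioning costs a factor 2, and $8e^2<60$. ∎

## D Proofs for the Unrestricted Setting

**Lemma D.1.** There is a number $\lambda\in[\frac34,\frac54]$, depending only on $Q$, such that every entry of a masked transmission satisfies

$$E\hat y_a=\lambda\,\mathrm{clip}_1(y_a),\qquad|\hat y_a|\le1+\delta,\qquad E\hat y_a^2\le1+\delta.$$

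*Proof.* The vector $u=P(\sigma\odot s)$ is uniform on $\{\pm1\}^d$ and independent of $(s,P)$. Moreover,

$$\sigma\odot P^{-1}q=s\odot P^{-1}(u\odot Q(u)).$$

Entry $a$ of this vector is $s_a\zeta$, where $\zeta$ is a uniformly chosen entry of $u\odot Q(u)$ and is independent of $s$. The law of $\zeta$ does not depend on $a$ or $y$. Assumption 3.1 gives $E\zeta=1$ and $E\zeta^2\le1+\delta$.

Clipping is odd, so $\hat y_a=s_a\,\mathrm{clip}_{1+\delta}(\zeta)$. Put $\lambda=E\,\mathrm{clip}_{1+\delta}(\zeta)$. The inequality $(|\zeta|-b)_+\le\zeta^2/(4b)$ with $b=1+\delta$ gives $|\lambda-1|\le\frac14$. ∎

**Lemma D.2.** MIX preserves the mean of the rows. Suppose all input entries lie in $[-\frac12,\frac12]$. Given the past, with probability at least $1-3mdt_0e^{-\Lambda}$, every output entry is within $\frac1{40}$ of the mean of its column.

*Proof.* The mean is preserved because $\mathbf 1^\top A_t=0$. Fix a column $y_t\in\mathbb R^m$, and count rounds from the start of the call. Let $\xi_t=\hat y_t-\lambda\,\mathrm{clip}_1(y_t)$. Use Lemma A.1 with $g=\gamma\lambda$, and define

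$$N_t=\gamma\sum_{s<t}\Pi_{t,s+1}A_s\xi_s.$$

Condition on the network. Each entry of $N_t$ is then a sum of martingale differences, ordered by round and sender. The matrix $\Pi_{t,s+1}A_s$ is a difference of stochastic matrices, so its entries lie in $[-1,1]$. By Lemma D.1, the differences are bounded by $2\gamma(1+\delta)$. By Lemma A.1(b), their conditional variances sum to at most

$$\frac{2\gamma^2(1+\delta)}g\le\frac83\gamma(1+\delta).$$

Freedman's inequality gives

$$\Pr\big(|N_t^i|\ge\tfrac1{80}\big)\le2\exp\Big(-\frac1{6400\cdot6\gamma(1+\delta)}\Big)\le2e^{-\Lambda}.$$

Suppose $|N^i_t|<\frac1{80}$ for all $i$ and all $t\le t_0$. By induction and Lemma A.1(a),

$$y_t=\Pi_{t,0}y_0-N_t,\qquad\|y_t\|_\infty\le\tfrac12+\tfrac1{80}<1,$$

so $\mathrm{clip}_1$ is never active. Since $gt_0/\kappa_g\ge\Lambda$, Lemma A.1(c) and Markov's inequality give

$$\Pr\big(\|\Pi_{t_0,0}(I-J)y_0\|\ge\tfrac1{80}\big)\le1600\,me^{-\Lambda}.$$

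A union bound over columns, nodes and rounds completes the proof, because $t_0\ge1600$. ∎

**Lemma D.3.** Suppose a stage of Algorithm 2 starts with a common reference $H$ and $\|x^i-H\|_\infty\le R$ for all $i$. The stage preserves the mean of $x$. With probability at least $1-10\Lambda mdt_0e^{-\Lambda}$, it ends with a common reference $H'$ and $\|x^i-H'\|_\infty\le R/2$ for all $i$.

*Proof.* The mean is preserved by Lemma D.2. Call a run of MIX *accurate* if it meets the bound of that lemma. Fix a column, and let $\bar r$ be its mean before an accurate run. All the numbers $8y^i$ then lie in $[8\bar r-\frac15,8\bar r+\frac15]$. Rounding has two properties.

(i) If $8\bar r\in[a,b]$ for integers $a\le b$, then $8y^i+\theta\in[a,b+1)$ for both values of $\theta$. So all rounded values lie in $[a/8,b/8]$. With $a=b$, this shows that agreement persists once it is reached.

(ii) The two rounding maps jump at $8y\in\mathbb Z+\frac34$ and $8y\in\mathbb Z+\frac14$, respectively. An interval of length $\frac25$ contains at most one of these points. So the nodes agree after rounding with conditional probability at least $\frac12$.

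The initial mean $\bar r_0$ lies in a grid cell $[a/8,(a+1)/8]\subset[-\frac12,\frac12]$. By (i), the rounded values stay in this cell as long as all runs are accurate. Lemma D.2 therefore applies to each successive run. The probability that some run is inaccurate, or that some column ends without agreement, is at most

$$(2\Lambda+1)\,3mdt_0e^{-\Lambda}+d\,4^{-\Lambda}\le10\Lambda mdt_0e^{-\Lambda}.$$

Outside this event, the common final value is within $\frac18$ of $\bar r_0$. The outputs of the first run are within $\frac1{40}$ of $\bar r_0$. Hence $\|x^i-H'\|_\infty\le2R(\frac18+\frac1{40})\le R/2$. ∎

### D.1 Proof of Theorem 5.1

Apply Lemma D.3 to each of the $K$ stages. With probability at least $1-\beta$, the final reference is common and $\|x^i-H\|_\infty\le2^{-K}$ for all $i$. The mean of $x$ is $\bar c$, so $\|H-\bar c\|^2\le d4^{-K}\le\epsilon$. Projection does not increase this distance. The number of rounds is $K(2\Lambda+1)t_0$, and $t_0=\mathcal O((1+\delta)\kappa_g\Lambda^2)$. This gives the stated bounds on the rounds and on $\Lambda$.

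For the converse, let $Q(v)=(1+\delta)v$ with probability $1/(1+\delta)$, and $Q(v)=0$ otherwise. On $\mathsf M(m,\kappa_g)$, node 1 receives an unerased message within $T$ rounds with probability at most $2T/((1+\delta)\kappa_g)$. Give node 1 the input $0$, and give all other nodes $e_1$ or all of them $-e_1$. The two means are at distance at least 1.

If node 1 receives no unerased message, its view is the same in both cases. When $T<(1+\delta)\kappa_g/4$, this happens with probability greater than $\frac12$. So on one of the two inputs its squared error is at least $\frac14$ with probability greater than $\frac14$. ∎

### D.2 Proof of Corollary 5.2

Let $h(z)=g_1(z_1)+g_2(z_2)$ and $s=1/(2L)$. We use Tseng's step [23]:

$$u=\mathrm{prox}_{sh}(z-sF(z)),\qquad z^+=u-s(F(u)-F(z)).$$

Since $z-z^+\in s(F+\partial h)(u)$,

$$\begin{aligned}\|z^+-z^\star\|^2&=\|z-z^\star\|^2-2\langle z-z^+,u-z^\star\rangle-\|z-u\|^2+\|z^+-u\|^2\\&\le\|z-z^\star\|^2-\kappa_f^{-1}\|u-z^\star\|^2-\tfrac34\|z-u\|^2.\end{aligned}$$

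The two subtracted terms sum to at least $\frac3{8\kappa_f}\|z-z^\star\|^2$. Hence

$$\|z^+-z^\star\|\le\Big(1-\frac1{6\kappa_f}\Big)\|z-z^\star\|,\qquad\|u-z\|\le\frac2{\sqrt3}\|z-z^\star\|.$$

Let $\rho_k=\rho_0(1-\frac1{12\kappa_f})^k$ and $\eta_k=\mu\rho_k/24$. Suppose $\|z_k-z^\star\|\le\rho_k$, and both values of $F$ in iteration $k$ are computed within $\eta_k$. Then $u$ changes by at most $s\eta_k$, and $z^+$ changes by at most $\frac72s\eta_k\le\rho_k/(12\kappa_f)$. So $\|z_{k+1}-z^\star\|\le\rho_{k+1}$, and the computed $u$ is within $3\rho_k$ of $z^\star$. Each query point of iteration $k$ is therefore within $5\rho_k$ of the preceding query point.

To compute the values of $F$, start with $x^i=F_i(z_0)$ and $H=0$. When the query point changes from $z$ to $z'$, node $i$ adds $F_i(z')-F_i(z)$ to $x^i$. The mean of $x$ then equals $F(z')$. For each query of iteration $k$, the nodes run $\lceil\log_2(144\kappa_f\sqrt d)\rceil$ stages, starting with $R=6L\rho_k$.

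By Lemma D.3, these stages end with a common $H$ and $\|x^i-H\|_\infty\le\eta_k/\sqrt d$. Thus $H$ is an $\eta_k$-accurate value of $F$, and all nodes compute the same next point. The starting radius is valid at the first query by assumption. At later queries, the previous radius is at most $L\rho_k$ and the increment is at most $5L\rho_k$.

It suffices to run $\lceil6\kappa_f\log(\rho_0^2/\epsilon)\rceil$ iterations. Choose $\Lambda$ as in Theorem 5.1, with $K$ equal to the total number of stages. A union bound completes the proof. ∎
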